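\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amsthm,amssymb,framed}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Local asymptotic mixed normality for shape and periodicity
of a signal in a degenerate diffusion without ergodicity}
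\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal with unknown shape $\theta$ and periodicity $T$ enters a dynamical system through an elliptic diffusion $Z$ with drift $b$. If $Z$ is periodically ergodic, continuous observation on $[0,n]$ is known to give Local Asymptotic Normality with scales $n^{-1/2}$ and $n^{-3/2}$. We remove the ergodicity assumption. The scales persist, but the information may stay random. We prove that the score for $T$ is nevertheless asymptotically mixed normal whenever $\max_{t\le n}|b(Z_t)|=o_{\P}(n)$. This growth condition is sharp, and periodicity and phase are the only parameters for which such a universal statement holds. If the coefficients are asymptotically of Ornstein--Uhlenbeck type and do not resonate with the signal, mixed normality holds jointly in $(\theta,T)$. If the diffusion matrix has a limit at infinity, Local Asymptotic Normality holds for every non-explosive drift.
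\end{abstract}

{\small\noindent\textbf{Keywords:} local asymptotic mixed normality, periodic drift, degenerate diffusion, null recurrence, transience, Harnack inequality}

\section{Introduction to the model and the question}

Let $f,g,b,\sigma$ be locally Lipschitz functions, let $W$ be an $M$-dimensional Brownian Motion, and consider
\begin{equation}\label{eq:SDE}
\begin{split}
dX_t&=f(X_t,Y_t)\,dt+dZ_t,\\
dY_t&=g(X_t,Y_t)\,dt,\\
dZ_t&=\big[S_\theta(t/T)+b(Z_t)\big]dt+\sigma(Z_t)\,dW_t .
\end{split}
\end{equation}
The pair $(X,Y)$ lives in a $\sigma$-compact set $U\subset\R^{N+L}$, and $Z$ lives in $\R^N$. For each $\theta$ in an open set $\Theta\subset\R^D$, the shape $S_\theta$ is a continuous function from $\TT=\R/\Z$ to $\R^N$. Thus $Z$ is a noisy version of a $T$-periodic input, which acts on $X$ directly and on the internal variables $Y$ through $X$. Stochastic Hodgkin--Huxley neurons and driven chains of rotors have this form, see \cite[Section 1]{Hol}. The starting point is known, the path is observed on $[0,n]$, and $(\theta,T)$ is unknown.

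Holbach \cite[Theorem 2.3]{Hol} proved Local Asymptotic Normality (LAN) for this experiment, with local scale $n^{-1/2}$ for $\theta$ and $n^{-3/2}$ for $T$. Besides smoothness of the signal and two-sided bounds on $\sigma\sigma^\top$, he assumes that $Z$ has transition densities and that the grid chain $(Z_{jT})_{j\ge0}$ is positive Harris recurrent. Ergodicity also underlies the earlier scalar results \cite{HK1,HK3,Hol1}. For a signal in white noise much more is known, including the case of a non-parametric shape \cite{IH,Gol,Cas,Ser}, but there the information is deterministic from the outset.

Recurrence is a real restriction. It excludes $b\equiv0$, that is, a signal perturbed by state-dependent noise and nothing else. When $Z$ is null recurrent or transient, the information is collected far out in the state space and need not obey a law of large numbers. One may then hope for Local Asymptotic Mixed Normality (LAMN), under which the convolution and local asymptotic minimax theorems remain available \cite{Jeg82,LY}. LAMN is known for certain time-homogeneous null recurrent diffusions whose information is an integrable additive functional \cite{HZ}. Our information is not of that kind, and it is driven by the same noise as the score. We obtain the following.

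\begin{framed}
\noindent\textbf{Result 1.} No recurrence is needed for a non-degenerate quadratic expansion at the scales $n^{-1/2}$ and $n^{-3/2}$. The expansion is mixed normal in the periodicity as soon as $\max_{t\le n}|b(Z_t)|=o_\P(n)$. It is mixed normal jointly in shape and periodicity if $Z$ is asymptotically of Ornstein--Uhlenbeck type without resonance. LAN holds if the grid chain has an invariant probability, and also if $\sigma\sigma^\top$ has a limit at infinity.
\end{framed}

\noindent The precise statement is Theorem \ref{thm:main}, which contains \cite[Theorem 2.3]{Hol}. Theorem \ref{thm:sharp} shows where it has to stop.

\begin{framed}
\noindent\textbf{Result 2.} The bound $o_\P(n)$ cannot be replaced by $O_\P(n)$. Moreover, if $T$ is the smallest period, every direction in the parameter space other than a change of periodicity and phase fails to be mixed normal in some system that obeys the bound $o_\P(n)$.
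\end{framed}

\section{Main results and examples}\label{sect:results}

We fix $(\theta,T)\in\Theta\times(0,\infty)$ and write $S=S_\theta$, $\omega=2\pi/T$, $a=\sigma\sigma^\top$. Three assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] \textbf{No explosion:} For every parameter and every starting point, \eqref{eq:SDE} has a unique global strong solution in $U\times\R^N$.
\item[\textbf{(A2)}] \textbf{Ellipticity:} There are constants $0<\sigma_0\le\sigma_\infty$ with $\sigma_0I\le a(z)\le\sigma_\infty I$ for all $z$.
\item[\textbf{(S)}] \textbf{Regular signal:} $S$ is non-constant and belongs to $C^1(\TT;\R^N)$. The map $\tilde\theta\mapsto S_{\tilde\theta}\in L^2(\TT;\R^N)$ is Fr\'echet differentiable at $\theta$, and its $D$ partial derivatives are linearly independent. They form the columns of an $N\times D$ matrix function $\dot S$.
\end{itemize}

\begin{remark}
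1.) Conditions (A1) and (A2) are those of \cite{Hol}, and (S) follows from (S1), (S2) and (S5) there. We do not assume (A3) or (A4) of \cite{Hol}, which concern densities and recurrence.

2.) In \cite{Hol}, $Z$ takes values in a closed set $U'\subset\R^N$. Under (A1) and (A2) this set is all of $\R^N$. Indeed, a non-degenerate diffusion started at a point of $U'$ nearest to some $y\notin U'$ would immediately come closer to $y$.

3.) The pair $(X-Z,Y)$ solves an ordinary differential equation with input $Z$ in which no parameter occurs. Observing $(X,Y,Z)$ is therefore the same experiment as observing $Z$. By \cite[Remark 3.1]{Hol}, so is observing $X$ alone.
\end{remark}

Let $\P^{(\tilde\theta,\tilde T)}_n$ be the law of the observation on $[0,n]$. We write $\P$ for the law under the fixed parameter, and $m$ for the martingale part of $Z$ under $\P$. For any function $w(s,x)$ of a slow variable $s\in[0,1]$ and a phase $x\in\TT$, put
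\[
w_n(t):=n^{-1/2}\,w(t/n,\,t/T),\qquad t\in[0,n].
\]
With $\delta_n=\operatorname{diag}(n^{-1/2},\dots,n^{-1/2},n^{-3/2})$ and
\[
K(s,x):=\big(\dot S(x),\ -sT^{-2}S'(x)\big)\in\R^{N\times(D+1)},
\]
the matrix $K_n(t)$ is the $(\theta,T)$-derivative of $S_\theta(t/T)$ multiplied by $\delta_n$. Score and observed information are
\[
\Delta_n:=\int_0^nK_n(t)^\top a^{-1}(Z_t)\,dm_t,\qquad
J_n:=\int_0^nK_n(t)^\top a^{-1}(Z_t)K_n(t)\,dt .
\]
A \emph{limit pair} is a weak limit point $(\Delta,J)$ of $(\Delta_n,J_n)$ under $\P$. We shall see that this sequence is tight and that $J$ is always positive definite.

\begin{defn}\label{def:MN}
Let $V\subset\R^{D+1}$ be a subspace, and let the columns of $A$ be a basis of $V$. The experiment is \emph{mixed normal along $V$} if, for every limit pair, the vector
\[
\Delta^V:=(A^\top JA)^{-1/2}A^\top\Delta
\]
is standard normal and independent of $(\Delta^\perp,J)$, where $\Delta^\perp:=\Delta-JA(A^\top JA)^{-1}A^\top\Delta$.
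\end{defn}

For $V=\R^{D+1}$ this is LAMN along every subsequence on which $J_n$ converges in law. Example \ref{ex:osc} shows that subsequences cannot be avoided. For smaller $V$ it gives LAMN, in the same sense, of the submodel with directions in $V$. It also says that the normalized score of this submodel is independent of the efficient score for the remaining directions.

Each of the next two conditions is used in one part of the theorem only.
\begin{itemize}
\item[\textbf{(G)}] \textbf{Growth of the drift:} $n^{-1}\max_{t\le n}|b(Z_t)|\to0$ in $\P$-probability.
\item[\textbf{(F)}] \textbf{Flatness at infinity:} $b$ and $\sigma$ are globally Lipschitz, and there is $B\in\R^{N\times N}$ with the following property. If $\ell(z)$ denotes the Lipschitz constant of $y\mapsto(b(y)-By,\sigma(y))$ on the unit ball around $z$, then $\ell(z)\to0$ as $|z|\to\infty$, or
\begin{equation}\label{eq:F}
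\frac1n\int_0^n\ell(Z_t)\,dt\to0\quad\text{in $\P$-probability.}
\end{equation}
\end{itemize}
Condition (G) holds for every bounded $b$. In (F), the matrix $B$ need not be stable and $\sigma$ need not converge at infinity. We set
\begin{align*}
\cV_0&:=\{(u,k)\in\R^D\times\R:\ \dot Su\in\R S'\},\\
\cR_B&:=\{\varphi\in L^2(\TT;\R^N):\ \hat\varphi(j)\in(\ii j\omega I-B)\CC^N\text{ for all }j\in\Z\},
\end{align*}
where $\hat\varphi(j)=\int_\TT\varphi(x)e^{-2\pi\ii jx}dx$. The space $\cV_0$ consists of the directions that change only periodicity and phase. It always contains the $T$-axis.

\begin{thm}[Local asymptotics without ergodicity]\label{thm:main}
Assume (A1), (A2) and (S).
\begin{enumerate}
\item[(i)] For every bounded sequence $(h_n)\subset\R^{D+1}$,
\[
\log\frac{d\P_n^{(\theta,T)+\delta_nh_n}}{d\P_n^{(\theta,T)}}
=h_n^\top\Delta_n-\frac12h_n^\top J_nh_n+o_\P(1).
\]
The sequence $(\Delta_n,J_n)$ is tight. Every limit pair satisfies $\sigma_\infty^{-1}\Gamma\le J\le\sigma_0^{-1}\Gamma$, where $\Gamma=\int_0^1\int_\TT K^\top K\,dx\,ds$ is positive definite. There is a largest subspace $\cV$ along which the experiment is mixed normal, and it is mixed normal along every subspace of $\cV$.
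\item[(ii)] Under (G), we have $\cV\supset\cV_0$. In particular, the experiment is mixed normal in the periodicity.
\item[(iii)] Under (F), $\cV$ contains every $(u,k)$ with $\dot Su\in\cR_B$ and $kS'\in\cR_B$. In particular, $\cV=\R^{D+1}$ if $B$ has no eigenvalue in $\ii\omega\Z$, and also if $B=0$ and $\int_\TT\dot S\,dx=0$.
\item[(iv)] Suppose that the grid chain has an invariant probability $\mu$, or that $a(z)$ has a limit $a_\infty$ as $|z|\to\infty$. Then LAN holds: $J_n\to\cI$ in probability and $\Delta_n\to\mathcal N(0,\cI)$ in law, where
\[
\cI=\int_0^1\!\!\int_0^1K(s,x)^\top\bar A(x)K(s,x)\,dx\,ds .
\]
Here $\bar A(x)=\E_\mu[a^{-1}(Z_{xT})]$ if $\mu$ exists, and $\bar A\equiv a_\infty^{-1}$ otherwise.
\end{enumerate}
\end{thm}

The first case of (iv) recovers the theorem of \cite{Hol}, with the same Fisher Information. The substance of Theorem \ref{thm:main} lies in (ii) and (iii).

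\begin{thm}[Sharpness]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(i)] Let a family of shapes satisfy (S), let $S$ have smallest period $1$, and let $h\notin\cV_0$. Then for some $N'>N$ there is a system with shapes $(S_{\tilde\theta},0)\colon\TT\to\R^{N'}$ and globally Lipschitz coefficients which satisfies (A1), (A2) and (G), and for which $h\notin\cV$.
\item[(ii)] There is a system with $N=5$ which satisfies (A1), (A2), (S), (F) and $\max_{t\le n}|b(Z_t)|=O_\P(n)$, and for which $\cV$ does not contain the $T$-axis.
\end{enumerate}
\end{thm}

Thus, if components that receive no signal are admitted, $\cV_0$ is exactly the set of directions that are mixed normal in all systems satisfying (G). Part (ii) also shows that the condition $kS'\in\cR_B$ in Theorem \ref{thm:main}(iii) cannot be dropped.

\begin{remark}
1.) Under (G), the last component of $\Delta_n$, divided by the square root of the last diagonal entry of $J_n$, converges in law to $\mathcal N(0,1)$ along the full sequence. For a given shape, the score test for $T$ therefore has its nominal asymptotic level whether $Z$ is ergodic, null recurrent or transient.

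2.) If $\cV=\R^{D+1}$, the convolution and minimax theorems \cite{Jeg82,LY} apply along every subsequence on which $J_n$ converges in law. An estimator whose rescaled error is $J_n^{-1}\Delta_n+o_\P(1)$ is efficient in the sense of the convolution theorem. Multiplied by $J_n^{1/2}$, this error is asymptotically standard normal. We do not construct estimators here.
\end{remark}

\begin{example}\label{ex:OBM}
Let $N=M=1$, $b\equiv0$ and $\int_\TT S\,dx=0$. Let $\sigma>0$ be Lipschitz with $\sigma(z)=c_\pm$ for $\pm z\ge1$, where $c_+\ne c_-$. Up to a bounded term, $Z$ is a martingale. The processes $(n^{-1/2}Z_{ns})_{s\le1}$ are tight, and by (A2) every limit is a continuous martingale that spends no time at $0$. The limit is therefore the oscillating Brownian Motion $dO=c_{\sgn O}\,dW$, $O_0=0$, of \cite{KW}. Hence
\[
J_n\to\int_0^1c_{\sgn O_s}^{-2}\int_\TT K(s,x)^\top K(s,x)\,dx\,ds\quad\text{in law.}
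\]
This limit is random, so LAN fails. We have
\[
\cV=\Big\{(u,k):\ \int_\TT\dot Su\,dx=0\Big\}.
\]
The inclusion $\supset$ is Theorem \ref{thm:main}(iii) with $B=0$. The other one is checked in Section \ref{sect:sharp}. For instance, a trigonometric polynomial with unknown coefficients and unknown period gives joint LAMN along the full sequence if and only if its constant term is not among the unknowns.
\end{example}

\begin{example}\label{ex:osc}
Let $N=M=1$, $b\equiv1$ and $\sigma^{-2}(z)=2+\sin\log(1+z^2)$, and let all shapes have mean zero. Then $\cV=\R^{D+1}$ by (iii). Since $Z_t/t\to1$, the first diagonal entry of $J_n$ equals $\Gamma_{11}\int_0^1(2+\sin(2\log ns))\,ds+o(1)$ almost surely. It has no limit in law.
\end{example}

\section{Proofs and auxiliary results}

The letter $C$ denotes constants that do not depend on $n$, and $\|\cdot\|$ is the $L^2$-norm on the domain at hand.

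\subsection{The quadratic expansion and a criterion}

For $r\in L^2([0,n];\R^N)$, let $\P^r$ be the law of $Z$ on $[0,n]$ when $r$ is added to the signal. By (A2), Novikov's condition and Girsanov's theorem, this equation does not explode either, and
\begin{equation}\label{eq:gir}
\log\frac{d\P^r}{d\P}=\int_0^nr^\top a^{-1}(Z)\,dm-\frac12\int_0^nr^\top a^{-1}(Z)\,r\,dt .
\end{equation}
Together with Pinsker's inequality, this gives
\begin{equation}\label{eq:TV}
\E\Big[\Big(\frac{d\P^r}{d\P}\Big)^2\Big]\le e^{\|r\|^2/\sigma_0},\qquad
d_{TV}(\P^r,\P^{r+e})\le C\|e\| .
\end{equation}
The second bound also holds for a bounded random drift $e$, adapted to any filtration in which $W$ is a Brownian Motion. Then $\|e\|$ is replaced by $(\E\|e\|^2)^{1/2}$. The constant depends only on $\sigma_0$.

Let $\cW$ be the space of finite sums $w(s,x)=\sum_i\psi_i(s)\varphi_i(x)$ with $\psi_i\in C([0,1];\R)$ and $\varphi_i\in L^2(\TT;\R^N)$. It carries the norm of $L^2([0,1]\times\TT)$, and its Lipschitz elements are dense. Summing over periods gives $\|w_n\|\to\|w\|$. We abbreviate $\P^w_n:=\P^{w_n}$ and write $\E_n^w$ for the expectation. By \eqref{eq:TV}, these laws are contiguous to $\P$.

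\begin{lem}\label{lem:crit}
The experiment is mixed normal along $V$ if and only if
\begin{equation}\label{eq:crit}
\E_n^{K(h+v)}F(J_n)-\E_n^{Kh}F(J_n)\to0
\end{equation}
for all $h\in\R^{D+1}$, all $v\in V$ and all continuous $F$.
\end{lem}

For $V=\R^{D+1}$ this is a classical characterization of LAMN, see \cite{LY,Jeg95}.

\begin{proof}
By (A2), $J_n$ lies between $\sigma_\infty^{-1}$ and $\sigma_0^{-1}$ times the matrix $\int_0^nK_n^\top K_n\,dt$, which tends to $\Gamma$. If $Kh=0$ for $h=(u,k)$, then comparing powers of $s$ gives $kS'=0$ and $\dot Su=0$, so $h=0$. Thus $\Gamma$ is positive definite. Since $\E|\Delta_n|^2=\E\tr J_n$, the pairs $(\Delta_n,J_n)$ are tight.

The density of $\P_n^{Kh}$ is exactly $\exp(h^\top\Delta_n-\frac12h^\top J_nh)$, and it is bounded in $L^2$. So \eqref{eq:crit} holds if and only if, for every limit pair,
\[
\Psi(h):=\E\big[\exp(h^\top\Delta-\tfrac12h^\top Jh)\,\big|\,J\big]
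\]
satisfies $\Psi(h+v)=\Psi(h)$ almost surely for each $h$ and each $v\in V$. Computed from a regular conditional law, $\Psi$ is almost surely finite and continuous. The exceptional set can therefore be chosen independently of $h$ and $v$.

Given $J$, write $h=h'+A(A^\top JA)^{-1/2}c$ with $A^\top Jh'=0$. Then $h^\top\Delta=h'^\top\Delta^\perp+c^\top\Delta^V$ and $h^\top Jh=h'^\top Jh'+|c|^2$. The invariance of $\Psi$ becomes
\[
\E\big[e^{h'^\top\Delta^\perp+c^\top\Delta^V}\,\big|\,J\big]
=e^{|c|^2/2}\,\E\big[e^{h'^\top\Delta^\perp}\,\big|\,J\big]\quad\text{for all such $h'$ and $c$.}
\]
As $A^\top\Delta^\perp=0$, the variables $h'^\top\Delta^\perp$ determine $\Delta^\perp$. The last identity is thus equivalent to Definition \ref{def:MN}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Tightness and the bounds on $J$ have just been shown. Property \eqref{eq:crit} passes to subspaces and to sums of subspaces, which gives the statements on $\cV$.

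For the expansion we split the remainder as in \cite[proof of Theorem 3.7]{Hol}. Write $h_n=(u_n,k_n)$ and $(\theta_n,T_n)=(\theta,T)+\delta_nh_n$. The function $R_n(t)=S_{\theta_n}(t/T_n)-S(t/T)-K_n(t)h_n$ is the sum of
\begin{gather*}
\big(S_{\theta_n}-S-n^{-1/2}\dot Su_n\big)(t/T_n),\qquad
n^{-1/2}\big(\dot S(t/T_n)-\dot S(t/T)\big)u_n,\\
S(t/T_n)-S(t/T)+n^{-3/2}k_ntT^{-2}S'(t/T).
\end{gather*}
We use the bound $\int_0^n|\varphi(t/T')|^2dt\le(n+T')\|\varphi\|^2$ for periodic $\varphi$, and the fact that $t/T_n-t/T=-n^{-3/2}k_ntT^{-2}+O(n^{-2})$ on $[0,n]$. The first term tends to $0$ in $L^2[0,n]$ by (S). The second does so if $\dot S$ is continuous, and hence in general by approximation in $L^2(\TT)$. The third is uniformly $o(n^{-1/2})$ because $S'$ is uniformly continuous. Thus $\|R_n\|\to0$. Now insert $r=K_nh_n+R_n$ into \eqref{eq:gir} and apply the It\^o isometry and the Cauchy--Schwarz inequality.
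\end{proof}

We shall verify \eqref{eq:crit} in the following form. For a Lipschitz function $Q\colon[0,1]\times\TT\to\R^{N\times N}$, set
\begin{equation}\label{eq:Lambda}
H(t,z):=\tr\big(Q(t/n,t/T)\,a^{-1}(z)\big),\qquad
\Lambda(Z):=\frac1n\int_0^nH(t,Z_t)\,dt .
\end{equation}
Uniformly in $n$ and $z$, the function $H$ is bounded and Lipschitz in $t$. We call $w\in\cW$ \emph{neutral} if
\begin{equation}\label{eq:neutral}
\E_n^{w^0+w}e^{\ii\Lambda}-\E_n^{w^0}e^{\ii\Lambda}\to0
\end{equation}
for all such $Q$ and all Lipschitz $w^0\in\cW$.

\begin{lem}\label{lem:neutral}
The neutral elements form a closed subset of $\cW$. If $Kv$ is neutral for all $v$ in a subspace $V$, then $V\subset\cV$.
\end{lem}

\begin{proof}
By \eqref{eq:TV}, $\limsup_nd_{TV}(\P_n^w,\P_n^{w'})\le C\|w-w'\|$. This gives closedness and extends \eqref{eq:neutral} to all $w^0\in\cW$, in particular to $w^0=Kh$.

For a square matrix $G$, the variable $\tr(GJ_n)$ has the form \eqref{eq:Lambda} with $Q=KGK^\top$. Replacing $K$ by a Lipschitz $\tilde K$ with columns in $\cW$ changes it by at most $C\|K_n-\tilde K_n\|(\|K_n\|+\|\tilde K_n\|)$. Hence \eqref{eq:crit} holds for $F(J)=e^{\ii\tr(GJ)}$. The $J_n$ stay in a compact set, so the Stone--Weierstrass theorem gives \eqref{eq:crit} for all continuous $F$.
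\end{proof}

\subsection{Deterministic information}

Let $P_{s,t}$ be the transition kernels of $Z$, and let $P=P_{0,T}$. We use standard properties of non-explosive elliptic diffusions with locally Lipschitz coefficients \cite{SV}: $P$ is strong Feller, each $P(z,\cdot)$ has full support, and $(s,z)\mapsto P_{s,T}(z,\cdot)$ is weakly continuous. The use of path segments in the first step goes back to \cite{HK2}.

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
1.) Suppose that $\mu$ exists, and let $q$ be bounded with $Pq=q$. Then $q$ is continuous. Under the initial law $\mu$, the sequence $q(Z_{jT})$ is a stationary bounded martingale, so it is constant in $j$. Hence for some $z$ we have $q=q(z)$ almost everywhere with respect to $P(z,\cdot)$, and $q$ is constant.

It follows that an event which is invariant under the time shift by $T$ has probability $0$ for all starting points or probability $1$ for all starting points. Birkhoff's theorem for the path segments of length $T$ now gives, from every starting point and for $\varphi,\tilde\varphi\in L^2(\TT;\R^N)$,
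\[
\frac1t\int_0^t\varphi(r/T)^\top a^{-1}(Z_r)\,\tilde\varphi(r/T)\,dr\to\int_0^1\varphi^\top\bar A\,\tilde\varphi\,dx\quad\text{almost surely.}
\]
Integration by parts supplies the weights $r/n$ and $(r/n)^2$. So $J_n\to\cI$.

2.) Suppose that there is no invariant probability. By the Feller property, every vague limit point $\nu$ of $l^{-1}\sum_{j<l}P^j(Z_0,\cdot)$ satisfies $\nu P\le\nu$. Being finite, $\nu$ is invariant, and therefore $\nu=0$.

Given a compact set $E$, weak continuity provides a compact set $E'$ with $P_{s,T}(z,E')\ge1/2$ for all $s\in[0,T]$ and $z\in E$. Then $\P(Z_t\in E)\le2\P(Z_{\lceil t/T\rceil T}\in E')$, and so
\begin{equation}\label{eq:escape}
\frac1n\int_0^n\P(Z_t\in E)\,dt\to0\quad\text{for every compact $E$.}
\end{equation}
If $a\to a_\infty$, this gives $n^{-1}\E\int_0^n|a^{-1}(Z_t)-a_\infty^{-1}|\,dt\to0$. Approximating $K$ by a Lipschitz function as in Lemma \ref{lem:neutral}, we obtain $J_n\to\cI$ in probability.

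3.) In both cases, contiguity gives $J_n\to\cI$ under every $\P_n^{Kh}$. By Lemma \ref{lem:crit} we have $\cV=\R^{D+1}$, so $\Delta_n\to\mathcal N(0,\cI)$.
\end{proof}

\subsection{Shifts in time}

A local change of periodicity or phase makes the clock of the signal run at speed $1+O(n^{-3/2})$. A deterministic time change would undo this, but it would alter the volatility and make the laws singular. We shall instead let the clock run at unit speed and make rare, very small jumps. Harnack's inequality then shows that the process, read off at fixed values of this clock, has almost the unperturbed law.

A related use of time rescaling, to bound the precision of a noisy clock, occurs in work on thermodynamic uncertainty relations \cite{BS,KoS}. The only deep result that we need is the following consequence of the Harnack inequality of Krylov and Safonov \cite{KS}.

\begin{prop}\label{prop:harnack}
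Let $v\ge0$ be a $C^{1,2}$ solution of $\partial_rv+\frac12\tr(\tilde aD^2v)+\tilde b\cdot\nabla v=0$ on $[0,4)\times\R^N$, where $\sigma_0I\le\tilde a\le\sigma_\infty I$ and $|\tilde b|\le1$. Then
\[
v(r,x)\le C\,v(0,0)\quad\text{for $r\in\{1,2,3\}$ and $|x|\le R$,}
\]
where $C$ depends only on $N$, $\sigma_0$, $\sigma_\infty$ and $R$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
For $h\in\cV_0$, the function $Kh$ has the form
\[
w(s,x)=T^{-1}\psi(s)S'(x).
\]
By Lemma \ref{lem:neutral}, it suffices to show that such a $w$ is neutral when $\psi$ is $C^1$ with compact support in $(0,1)$. Fix Lipschitz $w^0$ and $Q$. Extend $\psi$, $w^0$ and $Q$ to $s>1$ by their values at $s=1$. Put
\[
\tilde S_n(t):=S(t/T)+w^0_n(t),\qquad\bar\tau(t):=t+n^{-1/2}\psi(t/n).
\]
The functions $\tilde S_n$ are bounded and Lipschitz, uniformly in $n$. Since $S'$ is uniformly continuous and $w_n^0$ has Lipschitz constant $O(n^{-1/2})$,
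\begin{equation}\label{eq:taylor}
\sup_{t\le n}\big|\tilde S_n(\bar\tau(t))-\tilde S_n(t)-w_n(t)\big|=o(n^{-1/2}).
\end{equation}

1.) \emph{Truncation and choice of a grid.} By (G), there are numbers $\beta_n$ with $\sqrt n\le\beta_n=o(n)$ and $\P(\max_{t\le n}|b(Z_t)|\ge\beta_n)\to0$. Replace $b$ by the locally Lipschitz function $b\min(1,\beta_n/|b|)$. By contiguity, this changes $\P_n^{w^0}$ and $\P_n^{w^0+w}$ by $o(1)$ in total variation. From now on, $b$ is the truncated drift, $Z$ is the solution with signal $\tilde S_n$, and $P_{s,t}$ are its transition kernels. Set
\[
\kappa:=\lceil n\beta_n^2\rceil,\qquad\eta:=\frac n{4\kappa},\qquad t_j:=4\eta j\quad(0\le j\le\kappa).
\]
For large $n$ we have
\begin{equation}\label{eq:sizes}
\kappa=o(n^3),\qquad\eta\le1/n,\qquad\sqrt\eta\,\sup_{t,z}|\tilde S_n(t)+b(z)|\le1 .
\end{equation}

2.) \emph{Two estimates for one block.} Let $R=2+2\sqrt{N\sigma_\infty}$, and let $\mathcal B(z)$ be the closed ball of radius $R\sqrt\eta$ around $z$. In time $2\eta$, the drift moves $Z$ by at most $2\sqrt\eta$, and the martingale increment has second moment at most $2\eta N\sigma_\infty$. Chebyshev's inequality gives
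\[
\pi_j(z):=P_{t_j,t_j+2\eta}(z,\mathcal B(z))\ge1/2 .
\]
For a bounded continuous $F\ge0$, consider $v(r,x)=(P_{t_j+\eta r,t_{j+1}}F)(z+\sqrt\eta\,x)$. The coefficients are locally Lipschitz in time and space, so $v$ is a classical solution of the rescaled backward equation. By \eqref{eq:sizes}, this equation satisfies the hypotheses of Proposition \ref{prop:harnack}. With $P_j:=P_{t_j,t_{j+1}}$ we obtain the inequality of measures
\begin{equation}\label{eq:dom}
P_{t_j+r\eta,t_{j+1}}(y,\cdot)\le C\,P_j(z,\cdot)\quad\text{for $y\in\mathcal B(z)$ and $r\in\{1,2,3\}$,}
\end{equation}
where $C$ does not depend on $n$, $j$ or $z$.

3.) \emph{A clock with jumps.} Let
\[
d_j:=n^{-1/2}\big(\psi(t_{j+1}/n)-\psi(t_j/n)\big),\qquad p_j:=|d_j|/\eta\le Cn^{-3/2}.
\]
We construct a clock $\tau$ and a process $\hat Z$ with $\tau_0=0$, $\hat Z_0=Z_0$ and
\[
d\hat Z_t=\big[\tilde S_n(\tau_t)+b(\hat Z_t)\big]dt+\sigma(\hat Z_t)\,dW_t .
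\]
The clock has unit speed between its jumps. Block $j$ starts at the time $\rho_j$ at which $\tau$ reaches $t_j$. At time $\rho_j+2\eta$ we check whether $\hat Z$ lies in $\mathcal B(\hat Z_{\rho_j})$. If it does, we use independent randomness to let $\tau$ jump by $\eta\sgn d_j$ with probability $p_j/\pi_j(\hat Z_{\rho_j})$. This number is at most $1$ for large $n$. There are no other jumps, and none after $\rho_\kappa$. Each block thus lasts $3\eta$, $4\eta$ or $5\eta$.

Given the past at time $\rho_j$, a jump occurs in block $j$ with probability exactly $p_j$. The jump size $e_j$, taken to be $0$ if there is no jump, has conditional mean $d_j$ and conditional variance at most $\eta^2p_j$. By Doob's inequality and \eqref{eq:sizes},
\[
\E\max_{l\le\kappa}\Big|\sum_{j<l}e_j-n^{-1/2}\psi(t_l/n)\Big|^2\le C\kappa\eta^2n^{-3/2}\le Cn^{-3/2}.
\]
During block $l$ we have $|\tau_t-t-\sum_{j<l}e_j|\le\eta$ and $|\tau_t-t_l|\le4\eta$. After $\rho_\kappa$, the difference $\tau_t-t$ is constant and $\psi(\tau_t/n)=0$. So $\sup_t|\tau_t-t-n^{-1/2}\psi(\tau_t/n)|$ has second moment $O(n^{-3/2})$. As $\psi$ is bounded and Lipschitz, it follows that
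\begin{equation}\label{eq:clock}
\E\sup_t|\tau_t-t|^2\le Cn^{-1},\qquad\E\sup_t|\tau_t-\bar\tau(t)|^2\le Cn^{-3/2}.
\end{equation}
Together with \eqref{eq:taylor}, this gives $\E\int_0^n|\tilde S_n(\tau_t)-\tilde S_n(t)-w_n(t)|^2dt\to0$. By the version of \eqref{eq:TV} for random drifts,
\begin{equation}\label{eq:hat}
\E e^{\ii\Lambda(\hat Z)}-\E_n^{w^0+w}e^{\ii\Lambda}\to0 .
\end{equation}

4.) \emph{The skeletons have almost the same law.} The chain $(Z_{t_j})_{j\le\kappa}$ has kernels $P_j$. The sequence $(\hat Z_{\rho_j})_{j\le\kappa}$ is a Markov chain with the same starting point and with kernels
\[
\hat P_j(z,\cdot)=P_j(z,\cdot)+\frac{p_j}{\pi_j(z)}\int_{\mathcal B(z)}P_{t_j,t_j+2\eta}(z,dy)
\big[P_{t_j+(2+\sgn d_j)\eta,\,t_{j+1}}-P_{t_j+2\eta,\,t_{j+1}}\big](y,\cdot).
\]
By \eqref{eq:dom}, the measure $\hat P_j(z,\cdot)$ has a density with respect to $P_j(z,\cdot)$ which differs from $1$ by at most $Cp_j$. Its relative entropy is bounded by the $\chi^2$-divergence, hence by $Cp_j^2$. By the chain rule, the relative entropy between the laws of the two chains is at most
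\[
C\sum_{j<\kappa}p_j^2\le C\kappa n^{-3}\to0 .
\]
This is where $\beta_n=o(n)$ is used. By Pinsker's inequality, the total variation distance between the two laws tends to $0$.

5.) \emph{The skeleton determines $\Lambda$.} Let $g_j(z)$ be the expectation of $\int_{t_j}^{t_{j+1}}H(t,Z_t)\,dt$ when $Z$ starts from $z$ at time $t_j$. The differences between these integrals and $g_j(Z_{t_j})$ are martingale differences bounded by $C\eta$. Hence
\[
\E\Big|\Lambda(Z)-\frac1n\sum_{j<\kappa}g_j(Z_{t_j})\Big|^2\le C\kappa\eta^2n^{-2}\to0 .
\]
For $\hat Z$, put $I_j=\int_{\rho_j}^{\rho_{j+1}}H(\tau_t,\hat Z_t)\,dt$. Since $H$ is bounded and Lipschitz in $t$, and since $\tau_{\rho_\kappa}=n$,
\[
\Big|\Lambda(\hat Z)-\frac1n\sum_{j<\kappa}I_j\Big|\le C\sup_t|\tau_t-t| .
\]
The right side tends to $0$ in probability by \eqref{eq:clock}. We have $|I_j|\le C\eta$. Outside an event of conditional probability $p_j$, block $j$ coincides with the block that the same noise produces when jumps are suppressed. So the conditional mean of $I_j$, given the past at $\rho_j$, is $g_j(\hat Z_{\rho_j})+O(p_j\eta)$. The same martingale estimate now gives
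\[
\Lambda(\hat Z)-\frac1n\sum_{j<\kappa}g_j(\hat Z_{\rho_j})\to0\quad\text{in probability.}
\]
Up to negligible errors, $\Lambda(Z)$ and $\Lambda(\hat Z)$ are thus one and the same function of the respective skeletons. Step 4 yields $\E e^{\ii\Lambda(\hat Z)}-\E e^{\ii\Lambda(Z)}\to0$. With \eqref{eq:hat}, this is \eqref{eq:neutral}.
\end{proof}

\subsection{Shifts in space}

A perturbation from $\cR_B$ can be absorbed by displacing $Z$ by $O(n^{-1/2})$. The displacement changes the volatility, so \eqref{eq:TV} does not apply. The next lemma takes its place. Sensitivity bounds that are uniform in time are known under ergodicity assumptions, see for instance \cite{Bir}. Ours needs none. It combines Bismut's adjoint equation \cite{Bis78} with his integration by parts \cite{Bis81}.

\begin{lem}\label{lem:stab}
Let $n\ge1$. Let $\beta_\lambda(t,z)\in\R^N$, $\gamma_\lambda(t,z)\in\R^{N\times M}$ and $H(t,z)\in\R$ be continuous for $\lambda\in[0,1]$, $t\in[0,n]$, $z\in\R^N$, with bounded continuous first and second derivatives in $(\lambda,z)$. Suppose that $\gamma_\lambda$ and all first $z$-derivatives are bounded by $C_0$, and that $\gamma_\lambda\gamma_\lambda^\top\ge C_0^{-1}I$. Let $Z^\lambda$ solve $dZ=\beta_\lambda(t,Z)\,dt+\gamma_\lambda(t,Z)\,dW$ from a fixed point, and let $\Lambda(Z)=n^{-1}\int_0^nH(t,Z_t)\,dt$. Then
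\[
\Big|\frac d{d\lambda}\E e^{\ii\Lambda(Z^\lambda)}\Big|^2
\le C\,\E\int_0^n\big(|\partial_\lambda\beta_\lambda|^2+|\partial_\lambda\gamma_\lambda|^2\big)(t,Z^\lambda_t)\,dt,
\]
where $C$ depends only on $C_0$, $N$ and $M$.
\end{lem}

\begin{proof}
Fix $\lambda$ and let $F$ be $\cos$ or $\sin$. We work in the filtration of $W$, evaluate all coefficients at $(t,Z_t^\lambda)$, and write $\gamma^l$ for the columns of $\gamma$. In this proof, $\|\cdot\|$ is the norm of $L^2(\Omega\times[0,n])$.

1.) For progressive square integrable processes $e$ and $E=(E^l)_{l\le M}$, let $\Xi$ solve
\[
d\Xi=(D\beta\,\Xi+e)\,dt+\sum_l(D\gamma^l\,\Xi+E^l)\,dW^l,\qquad\Xi_0=0 .
\]
Put $c_t=n^{-1}\E[F'(\Lambda)\,|\,\mathcal F_t]\,\nabla H$ and $\mathcal L(e,E)=\E\int_0^nc_t\cdot\Xi_t\,dt$. Solutions depend differentiably on parameters in $L^2$, so
\[
\frac d{d\lambda}\E F(\Lambda(Z^\lambda))=\mathcal L(\partial_\lambda\beta,\partial_\lambda\gamma).
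\]
The linear backward equation
\[
dp=-\Big(D\beta^\top p+\sum_l(D\gamma^l)^\top q^l+c\Big)dt+\sum_lq^l\,dW^l,\qquad p_n=0,
\]
has bounded coefficients. It therefore has an adapted solution with $\E\sup_t|p_t|^2+\|q\|^2<\infty$, see \cite{PP}. It\^o's formula for $p\cdot\Xi$ gives
\begin{equation}\label{eq:dual}
\mathcal L(e,E)=\E\int_0^n\Big(p\cdot e+\sum_lq^l\cdot E^l\Big)dt .
\end{equation}
It remains to bound $\|p\|$ and $\|q\|$ independently of $n$.

2.) Let $u$ be bounded, progressive and $\R^M$-valued. Drive the equation by $W+\eps\int_0^\cdot u\,dt$ in place of $W$. Under the density $\exp(-\eps\int u\cdot dW-\frac{\eps^2}2\int|u|^2dt)$, the law of the solution does not depend on $\eps$. Differentiating at $\eps=0$ gives
\[
\mathcal L(\gamma u,0)=\E\Big[F(\Lambda)\int_0^nu\cdot dW\Big]\le\|u\| .
\]
By \eqref{eq:dual} we get $\|\gamma^\top p\|\le1$, and hence $\|p\|^2\le C_0$.

3.) It\^o's formula for $|p|^2$ gives
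\[
|p_0|^2+\|q\|^2\le C\|p\|^2+C\|p\|\,\|q\|+2\|p\|\,\|c\| .
\]
As $\|c\|\le Cn^{-1/2}$, we conclude that $\|q\|\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
If the grid chain has an invariant probability, then $\cV=\R^{D+1}$ by (iv). Otherwise \eqref{eq:escape} holds, and the first alternative in (F) implies the second. So we may assume \eqref{eq:F}.

The Fourier partial sums of any $\varphi\in\cR_B$ have the form $T^{-1}\Phi'-B\Phi$ with a real trigonometric polynomial $\Phi$. By Lemma \ref{lem:neutral}, it suffices to prove neutrality of
\[
w(s,x)=\sum_i\psi_i(s)\big(T^{-1}\Phi_i'(x)-B\Phi_i(x)\big),
\]
where the $\psi_i$ are $C^1$ with compact support in $(0,1)$. Fix $w^0$ and $Q$, and let $\tilde S_n(t)=S(t/T)+w_n^0(t)$. Put
\[
y(t):=n^{-1/2}\sum_i\psi_i(t/n)\Phi_i(t/T),\qquad r:=y'-By .
\]
Then $y(0)=0$, $|y|\le Cn^{-1/2}$ and $\|r-w_n\|\le C/n$. For $\lambda\in[0,1]$, let $\hat Z^\lambda$ be the solution with signal $\tilde S_n+\lambda r$. The process $Z^\lambda=\hat Z^\lambda-\lambda y$ has coefficients
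\[
\beta_\lambda(t,z)=\tilde S_n(t)+b(z+\lambda y(t))-\lambda By(t),\qquad
\gamma_\lambda(t,z)=\sigma(z+\lambda y(t)).
\]
These functions and $H$ are Lipschitz in $z$, uniformly in $n$.

Suppose first that $b$, $\sigma$ and $H$ are as smooth as Lemma \ref{lem:stab} requires. Along $Z^\lambda$, the $\lambda$-derivatives of the coefficients are $(Db(\hat Z^\lambda)-B)y$ and $D\sigma(\hat Z^\lambda)y$. The lemma gives
\begin{equation}\label{eq:space}
\big|\E e^{\ii\Lambda(Z^1)}-\E e^{\ii\Lambda(Z^0)}\big|^2
\le C\int_0^1\E\Big[\frac1n\int_0^n\ell(\hat Z_t^\lambda)^2dt\Big]d\lambda .
\end{equation}
In general, keep $n$ fixed and mollify $b$, $\sigma$ and $H$ in $z$ at a small radius $\eps<1/2$. This does not increase Lipschitz constants, and it preserves ellipticity with constant $\sigma_0/2$. The derivatives of the mollified $b-B$ and $\sigma$ at a point $z'$ are bounded by $\sup\ell$, and by $\ell(z)$ whenever $|z'-z|\le1/2$. As $\eps\to0$, the solutions converge uniformly on $[0,n]$ in probability. So \eqref{eq:space} holds for the original coefficients.

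The function $\ell$ is bounded, and by \eqref{eq:TV} the laws of $\hat Z^\lambda$ have densities that are bounded in $L^2(\P)$, uniformly in $n$ and $\lambda$. By \eqref{eq:F}, the right side of \eqref{eq:space} therefore tends to $0$. Finally, $Z^0$ has law $\P_n^{w^0}$, we have $|\Lambda(\hat Z^1)-\Lambda(Z^1)|\le Cn^{-1/2}$, and the law of $\hat Z^1$ is within $C/n$ of $\P_n^{w^0+w}$ in total variation. This proves \eqref{eq:neutral}.
\end{proof}

\subsection{Sharpness}\label{sect:sharp}

In both constructions we take $f=g=0$, let $U$ be the whole space, and start at $0$. By Lemma \ref{lem:crit}, we have $h\notin\cV$ as soon as the means $\E_n^{\lambda Kh}[h^\top J_nh]$ stay apart for two values of $\lambda\in\R$.

The first step below is an infinitesimal version of the fact that higher-order autocorrelations determine a function up to translation \cite{AK}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(i)]
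Let $h=(u,k)$ and $\varphi=\dot Su$, so that $\varphi\notin\R S'$.

1.) For $\chi\in L^2(\TT;\R^N)$, write $(\chi*\varphi)(x)=\int_\TT\chi(y)\cdot\varphi(x-y)\,dy$. We claim that the continuous functional
\[
\mathcal D(\chi):=\int_\TT(\chi*\varphi)\,e^{\ii\chi*S}\,dx
\]
is not identically zero. Suppose that it is. Expanding $\mathcal D(t\chi)$ in $t$ gives $\int(\chi*\varphi)(\chi*S)^{p-1}dx=0$ for all $p\ge1$. Polarize, extend by complex multilinearity, and insert exponentials. With Fourier coefficients indexed by pairs $\nu=(\text{component},\text{frequency})$, this yields
\begin{equation}\label{eq:poly}
\sum_{l=1}^p\hat\varphi(\nu_l)\prod_{l'\ne l}\hat S(\nu_{l'})=0
\end{equation}
whenever the frequencies of $\nu_1,\dots,\nu_p$ add up to $0$.

Let $\Sigma=\{\nu:\hat S(\nu)\ne0\}$. Its frequencies form a symmetric set with greatest common divisor $1$. So every integer is the total frequency of some tuple from $\Sigma$. By \eqref{eq:poly}, the sum of the ratios $\hat\varphi(\nu_l)/\hat S(\nu_l)$ over such a tuple vanishes if the total frequency is $0$. For a general tuple from $\Sigma$, this sum therefore depends only on the total frequency $j$. It is additive in $j$, so it equals $cj$ for some $c\in\CC$.

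If $\nu\notin\Sigma$, complete $\nu$ by a tuple from $\Sigma$ to total frequency $0$. Then \eqref{eq:poly} gives $\hat\varphi(\nu)=0$. Altogether $\varphi=(c/2\pi\ii)S'$. The factor is real because $\varphi$ and $S'\ne0$ are real. This is a contradiction.

2.) The $T$-periodizations of the functions $e^{-r}r^l/l!$ on $(0,\infty)$, $l\ge0$, span a dense subspace of $L^2[0,T]$, by completeness of the Laguerre polynomials. By step 1, there are thus $c_0,\dots,c_d\in\R^N$ and $\alpha\in\R$ such that the filter
\[
(\mathcal A\varphi)(x):=\sum_{l=0}^dc_l\cdot\int_0^\infty e^{-r}\frac{r^l}{l!}\,\varphi(x-r/T)\,dr
\]
satisfies $v_0:=\int_\TT(\mathcal A\varphi)\cos(\mathcal AS+\alpha)\,dx\ne0$. We realize it by the $\R^N$-valued processes
\[
d\xi^0=(S_\theta(t/T)-\xi^0)\,dt+dW^0,\qquad
d\xi^l=(\xi^{l-1}-\xi^l)\,dt+dW^l\quad(1\le l\le d),
\]
with independent Brownian Motions $W^l$, and put $V_t=\alpha+\sum_lc_l\cdot\xi^l_t$.

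Under $\P$, the process $V$ is Gaussian. Its mean is $\alpha+\mathcal AS(t/T)+O(e^{-t/2})$, its variance is $\varsigma^2+O(e^{-t/2})$ for some $\varsigma$, and its covariances are $O(e^{-|t-t'|/2})$. The covariances of $\sin V_t$ and of $\cos V_t$ obey the same bound, by the formula for Gaussian characteristic functions. Passing to $\P_n^{\lambda Kh}$ adds to $V$ the deterministic function $\lambda y_n$, where
\[
y_n(t)=n^{-1/2}\Big[\mathcal A\varphi(t/T)-\frac tn\,kT^{-2}(\mathcal AS)'(t/T)+O(n^{-1}+e^{-t/2})\Big].
\]

3.) Choose a unit vector $e$ with $\|e\cdot Kh\|>0$. Let $G(x)=\min(\max(x,0),1)$ and $\bar c=e^{-\varsigma^2/2}\int_\TT\sin(\mathcal AS+\alpha)\,dx$. With one more independent Brownian Motion $W'$, add the coordinate
\[
d\zeta=(\sin V_t-\bar c)\,dt+G(\zeta)\,e\cdot dW^0+dW' .
\]
The process $Z=(\xi^0,\dots,\xi^d,\zeta)$ has globally Lipschitz coefficients. Its volatility is bounded and triangular with unit diagonal, so (A2) holds. Condition (G) holds because $|b(Z)|\le C(1+|\xi|)$ and $\max_{t\le n}|\xi_t|=O_\P(\sqrt n)$.

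To study $\zeta$ under $\P_n^{\lambda Kh}$, write $\sin(V+\lambda y_n)=\sin V+\lambda y_n\cos V+O(\lambda^2/n)$ with the unperturbed $V$. For $t\le n$, the integral $\int_0^t(\sin V-\bar c)\,dr$ has bounded mean and variance at most $Cn$. The integral $\int_0^ty_n\cos V\,dr$ has bounded variance. Its mean is $n^{-1/2}vt+o(\sqrt n)$ with $v=e^{-\varsigma^2/2}v_0\ne0$, because $(\mathcal AS)'\cos(\mathcal AS+\alpha)$ integrates to zero over $\TT$. The martingale part of $\zeta$ has variance at most $2n$. Thus
\begin{equation}\label{eq:push}
\limsup_{n\to\infty}\ \sup_{s\le1}\ \E_n^{\lambda Kh}\big|n^{-1/2}\zeta_{ns}-\lambda vs\big|^2\le C,
\end{equation}
with $C$ independent of $\lambda$.

4.) Let $\eps>0$. By \eqref{eq:push} and Chebyshev's inequality, uniformly in $s\in[\eps,1]$, the variable $\zeta_{ns}$ has modulus at least $1$ and the sign of $\lambda v$ with probability at least $1-C(\lambda v\eps)^{-2}-o(1)$. Inverting the volatility gives
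\[
h^\top J_nh=\|K_nh\|^2+\int_0^nG(\zeta_t)^2\,(e\cdot K_n(t)h)^2\,dt .
\]
Take the mean under $\P_n^{\lambda Kh}$ and let first $n\to\infty$. All limit points approach $\|Kh\|^2+\|e\cdot Kh\|^2$ as $\lambda v\to\infty$, and they approach $\|Kh\|^2$ as $\lambda v\to-\infty$. Hence $h\notin\cV$.
\end{proof}

We can now complete Example \ref{ex:OBM}. If $h=(u,k)$ and $v:=\int_\TT\dot Su\,dx\ne0$, then \eqref{eq:push} holds there with $\zeta=Z$, since $b\equiv0$. As in step 4, the means of $h^\top J_nh$ approach $c_\pm^{-2}\|Kh\|^2$ for $\lambda v\to\pm\infty$. So $h\notin\cV$.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
1.) Identify $\R^5$ with $\CC\times\CC\times\R$. Let $S_\theta(x)=\theta e^{2\pi\ii x}(1,1,0)$ for $\theta>0$, and consider the parameter $(\theta,T)=(1,2\pi)$. Take independent planar Brownian Motions $W^1,W^2$ and a real one $W^3$. At this parameter, $Z=(\xi,\eta,\zeta)$ solves
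\begin{align*}
d\xi&=(e^{\ii t}+\ii\xi)\,dt+dW^1,\\
d\eta&=\Big(e^{\ii t}+\ii\eta-\frac\xi{1+|\xi|}\Big)dt+dW^2,\\
d\zeta&=G(\xi,\eta)\,d\operatorname{Re}W^1+dW^3,\qquad
G(\xi,\eta)=\min\Big(1,\frac{|\eta|}{c\sqrt{1+|\xi|}}\Big),
\end{align*}
where $c>0$ will be chosen below. The coefficients are globally Lipschitz, and (A2) holds as before. With $B(\xi,\eta,\zeta)=(\ii\xi,\ii\eta,0)$ we have $\ell\le C(1+|\xi|)^{-1/2}$.

Let $h=(0,-2\pi)$, so that $Kh=\ii se^{2\pi\ii x}(1,1,0)$. Under $\P_n^{\lambda Kh}$, the input $e^{\ii t}$ becomes $e^{\ii t}(1+2\ii x_t)$ with $x_t=\lambda n^{-3/2}t/2$. With the planar Brownian Motions $\tilde W^l=\int_0^\cdot e^{-\ii t}dW^l$, we get
\[
V_t:=e^{-\ii t}\xi_t=t(1+\ii x_t)+\tilde W^1_t,\qquad
e^{-\ii t}\eta_t=\int_0^t\Big(1+2\ii x_r-\frac{V_r}{1+|V_r|}\Big)dr+\tilde W^2_t .
\]
For $\lambda=0$, these formulas give \eqref{eq:F} and $\max_{t\le n}|b(Z_t)|=O_\P(n)$.

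2.) For complex $v$ and $y\ne0$ we have $\big|v/(1+|v|)-y/|y|\big|\le(1+2|v-y|)/|y|$. Taking $y=r(1+\ii x_r)$ gives
\[
\Big|\frac{V_r}{1+|V_r|}-(1+\ii x_r)\Big|\le\min\Big(2,\frac{1+2|\tilde W^1_r|}r\Big)+\frac{x_r^2}2 .
\]
The minimum has $L^2$-norm at most $Cr^{-1/2}$. Therefore
\[
\E_n^{\lambda Kh}\big|e^{-\ii t}\eta_t-\ii\lambda n^{-3/2}t^2/4\big|^2\le C_1(t+\lambda^4)\quad\text{for $t\le n$,}
\]
where $C_1$ depends on neither $c$ nor $\lambda$.

Fix $s\in(0,1]$ and let $t=ns$. Then $|\xi_t|/t\to1$ in probability. Writing $G_t=G(\xi_t,\eta_t)$, we obtain
\[
\limsup_{n\to\infty}\E G_{ns}^2\le2C_1c^{-2},\qquad
\lim_{\lambda\to\infty}\liminf_{n\to\infty}\E_n^{\lambda Kh}G_{ns}^2=1 .
\]
Choose $c^2=4C_1$. Inverting the volatility gives
\[
h^\top J_nh=\int_0^1s^2\big(2+G_{ns}^2\sin^2(ns)\big)\,ds .
\]
For $\lambda=0$, the mean of this variable has upper limit at most $\frac23+\frac1{12}$. As $\lambda\to\infty$, its lower limit tends to $\frac23+\frac16$. Hence $h\notin\cV$.
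\end{proof}

\end{document}
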